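# Reconfiguration of Squares in Rectangles and Simple Polygons Using Few Moves Each

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconfiguration of congruent axis-parallel squares that move one at a time, at most $k$ times each. Van der Horst, Löffler, Ophelders and Peters proved most variants NP-hard and asked whether this remains true in domains without holes. We show that it does. For labeled squares, the problem is NP-complete for every constant $k\ge1$ even in a square box without obstacles. For unlabeled squares in a rectangle, two moves each always suffice. For labeled or unlabeled squares of integer side length at least 2 in a simple polygon with integer coordinates, it is NP-hard to distinguish instances solvable with two moves each from instances that are not solvable at all.

## 1 Introduction

In multi-robot motion planning, robots that share a workspace must reach prescribed positions without colliding. The difficulty depends on the shape of the robots, on whether they are interchangeable, and on the workspace.

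Deciding feasibility is PSPACE-hard for rectangles in a box [11] and for congruent squares among obstacles [16]. Abrahamsen et al. [1] extended the latter result to $8\times8$ squares in simple polygons with integer coordinates. For unit squares on a grid, feasibility is decidable in polynomial time [13], although shortest solutions are NP-hard to find [15].

A natural restriction is to limit how often each robot moves [2]. Unlabeled tokens on a connected graph never need more than one move each [7]. For labeled tokens, deciding whether one move each suffices is NP-complete on grid graphs with three rows, by work of Geft, Halperin and Nakar (see [6, 9]). Recent papers refine this for edge-disjoint routes and for colored tokens on trees [6, 8].

Van der Horst, Löffler, Ophelders and Peters [12] allow any constant number $k$ of moves per square. They show NP-hardness in polygonal domains for all scenarios except that of unlabeled unit squares. For $k=1$ their reductions use stationary squares as obstacles, so they also work in a box. For $k\ge2$ a square can step aside and return, and their reductions use holes in the domain. They leave open whether the holes are necessary. We settle this for every scenario, both in simple polygons and in rectangles.

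## 2 Preliminaries

The *domain* is a rectilinear polygon with integer coordinates. A *configuration* is a set of axis-parallel $\ell\times\ell$ squares in the domain with disjoint interiors, where $\ell$ is a fixed positive integer. The *position* of a square is its lower left corner. A *move* translates one square along a curve, staying in the domain and avoiding the interiors of the other squares. A *schedule* is a sequence of moves, and a *$k$-schedule* moves each square at most $k$ times.

The *square reconfiguration problem* asks for a $k$-schedule from a configuration $S$ to a configuration $T$ of the same size, both with integer positions. In the *labeled* scenario each square has its own target. In the *unlabeled* scenario any square may end on any target. Intermediate positions need not be integral, but a standard rounding argument makes them so.

**Lemma 1.** *Every $k$-schedule can be replaced by a $k$-schedule whose moves consist of horizontal and vertical unit steps between integer positions. For every constant $k$, the problem is in NP.*

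*Proof.* The positions available to a moving square form a closed union of cells of an arrangement of axis-parallel lines. We may therefore assume that it follows a rectilinear path.

Replace every position $(x,y)$ by $(\lfloor x\rfloor,\lfloor y\rfloor)$. Two coordinates that differ by at least $\ell$ still do so after rounding, so no overlap arises. A rounded square covers only grid cells whose interiors the original square meets, so it stays in the domain. Rectilinear paths become sequences of unit steps.

The endpoints of the moves now form a certificate of polynomial size. Each move is verified by a graph search in the arrangement. ∎

**Contributions.** Section 3 shows that the labeled problem is NP-complete in a square box for all $k,\ell\ge1$. Section 4 shows that unlabeled squares in a rectangle always have a 2-schedule. Section 5 shows that for $\ell\ge2$ in a simple polygon, it is NP-hard to distinguish instances with a 2-schedule from instances with no schedule. Table 1 gives the resulting classification.

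| Scenario | $k=1$, both domain types | $k\ge2$, rectangle | $k\ge2$, simple polygon |
|---|---|---|---|
| labeled, $\ell\ge1$ | NP-complete [12] | **NP-complete** (Thm. 4) | **NP-complete** (Thm. 4) |
| unlabeled, $\ell=1$ | always solvable [7, 12] | always solvable [7, 12] | always solvable [7, 12] |
| unlabeled, $\ell\ge2$ | NP-complete [12] | **always solvable** (Thm. 5) | **NP-complete** (Cor. 10) |

*Table 1. Domains without holes. Bold entries are new. Hardness for unlabeled squares with $k=1$ is quoted from [12, Theorem 3 and the remark after it]. Membership in NP follows from Lemma 1.*

## 3 Labeled, Rectangle, Any Number of Moves

We first take $\ell=1$ and identify positions with grid cells. If only $h$ cells are empty, a move covers $L_1$-distance at most $h$. After any of its moves, a square must therefore be within distance $(k-1)h$ of its target. We use this to immobilize a wall of squares around a chamber, and to allow the squares in the chamber only one move each until a door opens.

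We reduce from (3,B2)-SAT, in which every clause has three literals and every literal occurs exactly twice. This problem is NP-complete [5]. The checker square, which must pass a line of clause and variable gadgets, is an idea taken from reductions for $k=1$ [9, 12].

Let the formula have variables $v_1,\dots,v_n$ and $m=4n/3$ clauses. Put $q=m+2n-1$, $H=3n+2q+3$ and $h=6q+7$. The *chamber* $C$ consists of

- columns $0,1$ of rows $1,\dots,3n+1$,
- columns $0,1,2$ of rows $3n+2,\dots,H-1$, and
- the cell $(1,H)$.

The rows $3n+1+2j$ of $C$, for $1\le j\le q$, are *shelves*. For $j\le m$, shelf $j$ holds three *literal squares*, one per literal of clause $j$. Each other shelf holds one *spare square* in column $0$. The rest of $C$ is empty.

The domain is the square box with coordinates from $1-R$ to $R$, where $R=kh+H+2$. Every cell outside $C$ is occupied. Since $|C|=6n+6q+6$ and $C$ holds $6n-1$ squares, exactly $h$ cells are empty.

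The *checker* starts on the *door* $(1,H+1)$. The squares on $(2,H+1),\dots,(h,H+1)$ form the *queue*. Apart from the checker, the squares outside $C$ that share an edge with $C$ are *walls*. See Figure 1.

```
column    -1 0 1 2 3
H+1        . . K q q ...    checker and queue
H          . # _ # .
H-1        # _ _ _ #
           # s _ _ #        spare shelf (2n-1 of these)
           # _ _ _ #
           # a b c #        clause shelf (m of these)
3n+2       # _ _ _ #
3n+1       # _ _ # .
3i         # - + # .
3i-1       # - + # .        variable gadget (n of these)
3i-2       # o o # .
0          . # # . .
```

*Figure 1. The chamber. Walls are `#`, empty cells are `_`, and other squares are dots. The cells `+`, `-` and `o` are stations and start empty.*

Each literal square, spare square, wall and the checker has a *station*. The *variable gadget* of $v_i$ consists of rows $3i-2,3i-1,3i$ of $C$.

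- The two squares of $v_i$ have stations $(1,3i-1)$ and $(1,3i)$.
- The two squares of $\neg v_i$ have stations $(0,3i-1)$ and $(0,3i)$.
- The checker has station $(0,1)$, and the spare squares have the other $2n-1$ cells of the variable gadgets.
- The station of a wall is its starting cell.

We define an intermediate configuration $M$. In it, all these squares are on their stations. The queue squares, taken from left to right, occupy the $h-1$ cells of $C$ above row $3n$ in a fixed order of decreasing distance within $C$ from $(1,H)$. All other squares are on their starting cells. Thus the empty cells of $M$ are $(1,H+1),\dots,(h,H+1)$.

The squares of $M$ in rows $0,\dots,H$ form the *right block* in columns $1,2,3$ and the *left block* in columns $-2,-1,0$. The blocks contain all stations and all of $C$.

**Lemma 2.** *One can compute in polynomial time a schedule from $M$ that moves each square of the right block $k-1$ times by $(h,0)$, each square of the left block $k-1$ times by $(-h,0)$, and every other square at most once.*

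*Proof.* Call a horizontal run of $h$ empty cells a *gap*. We move the right block in $k-1$ rounds, with $c=0,h,\dots,(k-2)h$. A round starts with the block in columns $c+1,c+2,c+3$, and with the gap in columns $c+1,\dots,c+h$ of row $H+1$ or row $-1$. We describe the first case; the second is its reflection.

For $r=H,H-1,\dots,0$, do the following.

1. Move the squares in columns $c+4,\dots,c+h+3$ of row $r$ by $(-3,1)$, starting with the leftmost. The first three go up and then left. The others go left and then up.
2. Move the three block squares of row $r$ by $(h,0)$, starting with the rightmost. The gap is now in columns $c+1,\dots,c+h$ of row $r$.

To end the round, fill the gap from row $-1$. Then move the squares in columns $c+h+1,\dots,c+2h$ of row $-1$ by $(-h,0)$, starting with the leftmost. This sets up the next round.

A square outside the block moves at most once in a round. If it moves, it starts in a column greater than $c$ and ends in a column at most $c+h$. Hence no later round moves it.

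After the last round, shift the gap outward to row $-2$ or $H+2$. Slide it along that row to columns $1-h,\dots,0$, and shift it back inward. This uses only squares that have not yet moved, once each. Finally, repeat the rounds reflected by $x\mapsto1-x$. They pick up squares only from columns $x\le0$ of rows $-1,\dots,H+1$, where no square has been put before. ∎

The target configuration $T$ is the result of this schedule.

**Lemma 3.** *Consider a $k$-schedule from $S$ to $T$ as in Lemma 1. If a square has a station and one of its moves ends in $C$, then that move ends on the station.*

*Proof.* Let the station be $(x_0,y_0)$, and let the move end on $(x,y)\in C$.

Suppose $x_0\ge1$. The target is $(x_0+(k-1)h,\,y_0)$ and lies within distance $(k-1)h$ of $(x,y)$. Hence $x-x_0\ge|y-y_0|$. Unless $(x,y)=(x_0,y_0)$, this forces $x_0=1$, $x=2$ and $|y-y_0|\le1$. That is impossible, because stations in column 1 have $y_0\le3n$, while cells of $C$ in column 2 have $y\ge3n+2$.

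If $x_0\le0$, we similarly get $x_0-x\ge|y-y_0|$. Since $x\ge0$, the two cells coincide. ∎

**Theorem 4.** *For all constants $k\ge1$ and $\ell\ge1$, the labeled square reconfiguration problem is NP-complete when the domain is a square without obstacles.*

*Proof.* Scaling by $\ell$ preserves schedules, so let $\ell=1$. Membership in NP is Lemma 1, and the construction takes polynomial time.

Suppose the formula has a satisfying assignment. In each variable gadget, call the column with the stations of the false literal *open*. We reach $M$ in three stages.

First, move the true literal squares to their stations, treating the shelves from bottom to top. Each lower shelf already has an empty cell, and the rows between shelves are empty. So the square can descend to row $3n+1$. It continues through the open columns and the empty rows $3i-2$, and enters its station from the side. Afterwards every shelf has an empty cell.

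Second, complete the variable gadgets from bottom to top. The four empty cells of the current gadget form a path that starts at the top of its open column. Fill this path from its far end, each cell by the square whose station it is. That square is on a shelf or on the door, and can reach the path as in the first stage.

Third, move the queue squares through the door to their cells in $M$. These cells are filled by decreasing distance, so none is cut off.

Only squares that end in the blocks have moved, once each. Appending the schedule of Lemma 2 gives a $k$-schedule.

Conversely, take a $k$-schedule as in Lemma 1, and delete moves that end where they start. The checker must move at some point. We claim that until its first move, all empty cells lie in $C$, and only literal and spare squares move, each directly to its station.

We argue by induction. A moving square starts in $C$ or next to it, so it has a station. It ends on an empty cell, which lies in $C$. By Lemma 3 this cell is its station. The square is therefore not a wall, and the cell it vacates lies in $C$. This proves the claim.

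By Lemma 3, the first move of the checker leads through empty cells of $C$ to $(0,1)$. For each $i$ it passes from row $3i$ to row $3i-1$ in some column. Both stations of one literal of $v_i$ are thus empty, and we make that literal false. The checker also crosses every clause shelf, so some square of each clause has left and stands on its station. The literal of that square is true. Hence the formula is satisfied. ∎

## 4 Unlabeled, Rectangle, Multiple Moves

Unlabeled squares behave differently in a rectangle. With one move each, we can pack any configuration into the bottom rows, and the result depends only on the number of squares.

**Theorem 5.** *Any two configurations of equally many unlabeled congruent axis-parallel squares in an axis-parallel rectangle are connected by a 2-schedule, which can be computed in polynomial time.*

*Proof.* Scale the squares to unit size, and let the rectangle have lower left corner $(0,0)$ and width $w$. Coordinates may now be fractional. A *slot* is a position $(p,e)$ with integers $0\le p<\lfloor w\rfloor$ and $e\ge0$. Order the slots by $e$, and then by $p$. We fill the slots in this order with one move per square. Doing so for $S$, and then in reverse for $T$, proves the theorem.

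The *level* of a square that starts at $(x,y)$ is $\lfloor y\rfloor$. Squares of one level have $x$-coordinates at least 1 apart, so a level has at most $\lfloor w\rfloor$ squares. Let $j$ be the lowest level with an unmoved square, and let $(p,e)$ be the next slot. All moved squares come from levels at most $j$, so fewer than $(j+1)\lfloor w\rfloor$ have moved. Hence $e\le j$.

We will lower a square of level $j$ to height $j$ and keep it at or below that height. Such a move cannot hit an unmoved square of a higher level.

*Case $e<j$.* Take the rightmost unmoved square of level $j$. Lower it to height $j$, slide it to the right side of the rectangle, lower it to height $e$, and slide it left to $(p,e)$. It stays to the right of the other unmoved squares of its level until it is entirely below them. All moved squares are at height at most $e\le j-1$, and those at height $e$ have $x\le p-1$. So the move is valid.

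*Case $e=j$.* Take the leftmost unmoved square of level $j$, say at $(x,y)$. The $p$ moved squares at height $j$ also came from level $j$, and were chosen by this same rule. They started to the left of our square, so $x\ge p$. Lower the square to height $j$ and slide it left to $(p,j)$. It stays between the moved and the unmoved squares of that row. ∎

## 5 Simple Polygon, Big Squares, Multiple Moves

We now fix $\ell\ge2$. The reduction has three steps. We turn a formula into a plane network of switches, encode the network by rows of bits, and realize the rows with squares.

### 5.1 A network

A *network* is a connected plane directed graph. Its edges are *wires*, which are on or off. Its vertices are *gates* of the following types.

| Gate | Inputs | Outputs | Condition |
|---|---|---|---|
| split | $u$ | $v,w$ | $(v\lor w)\Rightarrow u$ |
| choice | $u$ | $v,w$ | $(v\land w)\Rightarrow u$ |
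| and | $u,v$ | $w$ | $w\Rightarrow(u\land v)$ |
| or | $u,v$ | $w$ | $w\Rightarrow(u\lor v)$ |

We also allow *terminals*, which have degree one and no condition. A state is *legal* if it meets all conditions. The all-off and all-on states are legal, and switching a wire on can only violate the condition at its tail. The gates are oriented versions of the vertices of constraint logic [10].

We reduce from Planar Monotone 3-SAT, which is NP-complete [4]. After a rotation, an instance $\varphi$ comes with a crossing-free drawing of the following kind. Variables are disjoint segments on the line $x=0$. Clauses have at most three literals and are vertical segments. Those to the right have only positive literals, and those to the left only negative ones. Horizontal *legs* join each clause to its variables.

Stretch the drawing so that every clause has an odd integer $x$-coordinate. Add an upward line at each integer $x$ from $-L$ to $L$, where $L$ is the largest $|x|$ of a clause. Odd lines are *check lines*, and even lines are *release lines*. On its way from variable to clause, a leg crosses check and release lines alternately, first a check line and last a release line, or crosses none. This layout is due to Pilz [14]. Direct each piece of a leg from its release line to its check line, and insert the following plane gadgets.

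**Release gadget.** This replaces each variable and each crossing on a release line. The line enters a choice gate, and each output of that gate enters a split. The two outer outputs of the splits are the *side outputs*. The two inner outputs enter an and-gate, whose output continues the line. At a variable, each side output is split further among the legs on its side, or ends in a terminal if there are none.

If the incoming line is off, then so is the outgoing line, and at most one side output is on.

**Check gadget.** This replaces each crossing on a check line. The line enters a split. Each output meets the leg piece from its side in an and-gate, and an or-gate combines the results and continues the line. The outgoing line can be on only if the incoming line and at least one of the two leg pieces are on.

**Clause gadget.** Or-gates combine the legs, and an and-gate joins the result to the check line.

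Check lines start in terminals below the drawing, and release lines end in terminals above it. Further up, and-gates combine all check lines into one *master wire*. It runs around the drawing to the bottom and is split to feed all release lines. The network is plane, and it is acyclic without the master wire.

**Lemma 6.** *If $\varphi$ is satisfiable, the wires can be switched on one at a time through legal states. Otherwise, no sequence of single switches through legal states leads from all-off to all-on.*

*Proof.* Fix a satisfying assignment. In each release gadget, switch on one output of the choice gate and the side output behind it. At a variable, choose the side of the true literal and switch on the wires to its legs. On a leg, choose the side facing the clause if the leg's literal is true, and the other side if it is false.

Now every check gadget has a leg piece that is on, and every clause has a leg that is on. We can thus switch on the check lines from bottom to top, and then the master wire. The remaining wires follow in topological order.

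Conversely, consider the state just before the master wire is first switched on. Both inputs of its gate are on, so all check lines are on throughout. Since the master wire is off, all release lines are off.

Each clause therefore has a leg whose last piece is on. Follow this leg back. At a release gadget, the side output facing the clause is on, so the other one is off. At the next check gadget, the piece from the variable's side must then be on. Repeating this, we reach a side output of the variable that is on. No variable has both side outputs on, so we obtain a satisfying assignment. ∎

### 5.2 Rows

A *row system* has rows $1,\dots,N$, with $N$ odd, and a bit $b_j$ for each even row. Its constraints have the following types, where $a<c$ are even.

| Constraint | Side | Condition | Span |
|---|---|---|---|
| link | left | $b_a\lor b_c$ | $[a,c]$ |
| link | right | $\neg b_a\lor\neg b_c$ | $[a,c]$ |
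| fork | left | $b_a\lor(b_{a+2}\land b_c)$ | $[a,c]$ with $c=a+4$ |
| triple | left | $b_a\lor b_{a+2}\lor b_c$ | $[a,c]$ with $c=a+4$ |

Each bit occurs in at most one constraint per side. Any two spans on the same side are nested or disjoint.

**Lemma 7.** *From $\varphi$ one can compute in polynomial time a row system and two solutions $b^S,b^T$ with the following properties. If $\varphi$ is satisfiable, single flips lead from $b^S$ to $b^T$ through solutions, with each bit flipped once. Otherwise, no sequence of single flips through solutions leads from $b^S$ to $b^T$.*

*Proof.* Say that a wire *supports* its head when it is on, and its tail when it is off. A choice gate or an or-gate requires support from at least one of its wires. A split or an and-gate requires support from one distinguished wire (its only input or only output), or from both other wires.

Draw a spanning tree of the dual graph of the network. For each gate, add a branch that runs from the dual vertex of an incident face to that gate. A thin neighborhood of the resulting tree is a disk $\Delta$. Its boundary crosses each wire once near each end, and twice more if the dual tree crosses that wire.

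The three crossings near a gate of degree three are consecutive on the boundary. By choosing the corner through which its branch arrives, we make the distinguished wire, if there is one, come first. Number all crossings $2,4,\dots,N-1$ along the boundary, starting so that no such group is separated.

Splits and and-gates become forks. Choice gates and or-gates become triples. A piece of wire between two successive crossings becomes a left link if it lies inside $\Delta$, and a right link otherwise. Pieces do not cross, so the spans on each side are nested or disjoint.

From tail to head, a wire has two or four bits, joined alternately by right and left links. Encode "off" by $10$ or $1010$, and "on" by $01$ or $0101$. The bit next to a gate is then 1 exactly when the wire supports that gate, so legal states give solutions. Let $b^S$ and $b^T$ encode all-off and all-on.

To switch a wire on, flip its bits from tail to head. All links remain satisfied. Meanwhile the tail sees the new legal state, and the head sees the old one until the last flip. With Lemma 6 this gives the first property.

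Conversely, given any solution, declare a wire on if its last bit is 1. If its first bit is 1, the links force its last bit to be 0. So a bit 1 next to a gate always implies support, and the state is legal. One flip switches at most one wire, so Lemma 6 gives the second property. ∎

### 5.3 The polygon

We keep each square near a point of a lattice, and let signals cross in the interior through widening stacks of squares. Both ideas come from Abrahamsen and Stade [3] and Abrahamsen et al. [1]. Our gadgets differ from theirs so that they work for $\ell=2$ and with two moves per square.

Put $W=2N+2$. Let $D_j$ and $D'_j$ be the numbers of left and right spans that contain row $j$. Row $j$ receives the *sites* $(i,j)$ with
$$-W(1+D_j)\le i\le W(1+D'_j).$$

Consider a left constraint with span $[a,c]$, and put $g=-W(1+D_a)$. Rows $a$ and $c$ start in column $g$, and every row between them contains column $g$. Rows $a-1$ and $c+1$ lie in one left span fewer, so they start in column $g+W$. For a fork we add the sites $(g-1,a+1)$ and $(g-1,a+2)$. For a triple we add $(g-1,a)$ and $(g-1,a+1)$.

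The *room* of site $(i,j)$ is $[\ell i,\ell i+\ell+1]\times[\ell j,\ell j+\ell+1]$. For each left constraint we trim some rooms, as shown in Figure 2.

- **Lower notch.** The first room of row $a$ loses its lower left unit cell.
- **Upper notch.** The first room of row $c$ loses its upper left unit cell. In a fork, so does the first room of row $a+2$.
- **Pin.** In a fork or triple, the first room of row $a+1$ loses its leftmost column of unit cells.

Right links receive the mirror images of the two notches, in the last rooms of rows $a$ and $c$.

```
            fork          triple
a+4         . U o         . U o
a+3         . o o         . o o
a+2         U o o         . o o
a+1         P o o         P o o
a           . L o         L o o
```

*Figure 2. Columns $g-1,g,g+1$ of a fork and a triple. Dots are not sites. `L` and `U` mark lower and upper notches, and `P` marks a pin.*

Let $P$ be the union of the trimmed rooms. Each horizontal strip of unit cells that meets $P$ does so in one interval, which contains $0\le x\le\ell+1$. So $P$ is a simple, $y$-monotone polygon.

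We use one square per site. Write its position as $(\ell i+x_{i,j},\,\ell j+y_{i,j})$, and call $x_{i,j}$ and $y_{i,j}$ its *offsets*.

**Lemma 8.** *If all offsets start in $[0,1]$, they remain in $[0,1]$ during every schedule.*

*Proof.* Consider a moment when all offsets lie in $(-\frac14,\frac54)$. Since $\ell\ge2$, the squares of neighboring sites in a row have overlapping vertical ranges. Hence $x_{i,j}\le x_{i+1,j}$.

If $(i,j)$ is the first site of its row, the cell $[\ell i-1,\ell i]\times[\ell j+1,\ell j+2]$ lies in no room. This forces $x_{i,j}\ge0$. Likewise, the last site of the row has horizontal offset at most 1. The same argument applies to the vertical offsets in each maximal vertical run of sites. So all offsets lie in $[0,1]$.

The set of times at which all offsets lie in $[0,1]$ is therefore open as well as closed. It contains the starting time, so it contains all times. ∎

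For offsets in $[0,1]$, only squares of sites that are horizontal, vertical or diagonal neighbors can overlap. They avoid doing so exactly when the following hold.

1. Horizontal neighbors satisfy $x_{i,j}\le x_{i+1,j}$.
2. Vertical neighbors satisfy $y_{i,j}\le y_{i,j+1}$.
3. If $u,u'$ are diagonal neighbors with $u'$ in the higher row, and the left one has the larger horizontal offset, then $y_u\le y_{u'}$.

A notch cell could be covered only by the rooms of the four sites around that corner, and the other three are absent. Likewise, for a pin at $(i,j)$, the cell $[\ell i,\ell i+1]\times[\ell j+1,\ell j+2]$ lies in no other room. Thus the squares lie in $P$ exactly when the following holds, together with its mirror image for the right notches.

4. At a lower notch, $x<1$ implies $y=1$. At an upper notch, $x<1$ implies $y=0$. At a pin, $x=1$.

We now define the sets of squares that will move vertically. For a left constraint and $a\le r\le c$, let
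$$K(r)=\{\text{sites }(i,j): r\le j\le c,\ |i-g|\le j-r\}.$$
The constraint has one or two *pistons*, each *tied* to a row.

- A link or fork has the piston $K(a)$. It is tied to row $a$ and is *raised* when $b_a=0$.
- A triple has the lower piston $\{(g-1,a),(g-1,a+1)\}$, tied to row $a$ and raised when $b_a=0$. It also has the upper piston $K(a+2)$, tied to row $c$ and raised when $b_c=1$.

A right link has the mirror image of $K(a)$, tied to row $a$ and raised when $b_a=1$. Each row is tied to at most one piston per side.

The pistons are pairwise disjoint. Indeed, constraints with the same $g$ have disjoint spans, and different values of $g$ are more than $2N$ apart. Since row $c+1$ starts beyond all columns of the constraint's pistons, we also have the following.

$(\ast)$ If $u$ is in a piston and $u'$ is a vertical or diagonal neighbor in the next higher row, then $u'$ is in the same piston. The only exceptions are the pairs $\big((g-1,a),(g,a+1)\big)$ and $\big((g-1,a+1),(g,a+2)\big)$ of a triple.

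A solution $b$ determines a placement of the squares. Horizontal offsets are $b_j$ in even rows and $1$ in odd rows. Vertical offsets are $1$ in raised pistons and $0$ elsewhere. Let $S$ and $T$ be the placements of $b^S$ and $b^T$.

**Theorem 9.** *Fix $\ell\ge2$. For $\ell\times\ell$ squares in a simple $y$-monotone rectilinear polygon with integer coordinates, it is NP-hard to distinguish between the following cases.*

- *There is a labeled 2-schedule in which every move is a horizontal or vertical unit step.*
- *There is no schedule, even for unlabeled squares with any number of moves.*

*Proof.* The construction takes polynomial time. We first show that a flip of bit $j$ between two solutions can be carried out by the squares.

To flip from 1 to 0, first move the left piston tied to row $j$, if there is one. Then shift row $j$ left, starting with its leftmost square. Finally move the right piston tied to row $j$, if there is one. To flip from 0 to 1, reverse this procedure. Pistons are raised from top to bottom and lowered from bottom to top, one square at a time.

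Condition 1 holds throughout. By $(\ast)$, so do conditions 2 and 3, except possibly at the exceptional pairs. It remains to check these pairs and condition 4. We treat the left side; the right side has only links and is symmetric.

Let $b$ be the one of the two solutions with $b_j=0$. At every moment we have two facts about each even row $r$.

- If $b_r=1$, all of row $r$ has $x=1$, and its left piston is in the position for bit 1.
- If some square of row $r$ has $x<1$, its left piston is in the position for bit 0.

Pins lie in odd rows, where $x=1$. The second fact gives condition 4 at all lower notches and at the upper notch of a triple. At an upper notch of a link or fork, $x<1$ means that this row has bit 0 in $b$. The constraint then gives $b_a=1$, so the piston is lowered and $y=0$.

The first exceptional pair lies in condition 3 only if its right square has $x<1$, which never happens in the odd row $a+1$. A violation at the second pair needs $x_{g,a+2}<1$, $y_{g-1,a+1}>0$ and $y_{g,a+2}<1$. By the first fact, this gives $b_{a+2}=b_a=b_c=0$, contradicting the triple.

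The same checks, with nothing moving, show that the placement of every solution is a configuration in $P$. In particular, $S$ and $T$ are configurations.

If $\varphi$ is satisfiable, Lemma 7 gives a sequence that flips each bit once. Each square lies in one row and in at most one piston. It therefore makes at most one horizontal and one vertical unit step, and ends at its own site's position in $T$.

Conversely, take any unlabeled schedule from $S$ to $T$. By Lemma 8, all offsets stay in $[0,1]$. Since $\ell\ge2$, a position then determines its site, so every square ends at its own site's position in $T$. For each configuration between moves, set $b_j=1$ if $x_{0,j}=1$, and $b_j=0$ otherwise. This sequence starts with $b^S$, ends with $b^T$, and changes at most one bit per move. We show that all its members are solutions.

Consider a left constraint with $b_a=0$. By condition 1, the first square of row $a$ has $x<1$. Its notch then gives $y=1$.

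- **Link.** Condition 2 gives $y_{g,c}=1$. The upper notch gives $x_{g,c}=1$, so $b_c=1$.
- **Fork.** We get $b_c=1$ as for a link. The pin has $x_{g-1,a+1}=1>x_{g,a}$, so condition 3 gives $y_{g-1,a+1}=1$. Hence $y_{g-1,a+2}=1$, and the notch there gives $b_{a+2}=1$.
- **Triple.** Condition 2 gives $y_{g-1,a+1}=1$. If also $b_{a+2}=0$, then $x_{g,a+2}<1=x_{g-1,a+1}$, and condition 3 gives $y_{g,a+2}=1$. Hence $y_{g,c}=1$, and the upper notch gives $b_c=1$.

For a right link with $b_a=1$, the last square of row $a$ has $x=1$ and hence $y=1$. The last square of row $c$ then has $y=1$ and hence $x=0$. So $b_c=0$.

All constraints hold, and by Lemma 7 the formula $\varphi$ is satisfiable. ∎

Together with Lemma 1, this covers all move bounds $k\ge2$ at once.

**Corollary 10.** *For all constants $k\ge2$ and $\ell\ge2$, the labeled and unlabeled square reconfiguration problems are NP-complete in simple polygons.*

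## 6 Conclusion

Every scenario shown to be NP-hard in [12] remains hard in simple polygons. The labeled scenarios remain hard even in a square box, whereas unlabeled squares in a rectangle never need more than two moves each.

Our labeled reduction uses a number of empty cells that grows with the formula. We do not know whether a constant number suffices in a rectangle. For labeled unit squares, it also remains open how well the smallest feasible $k$ can be approximated. Finally, our arguments rely on the squares being axis-parallel, and we leave the corresponding questions for disks open.
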